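# How Long Can a Cut Hold a Random Walk? A Sharp Cheeger Inequality for Whole Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network trained on short random walks in a large graph can be reused on longer walks, provided that the walk is unlikely to cross between node classes. If the classes are the two sides of the sparsest cut, Cheeger's inequality guarantees this for about $\lambda_2^{-1/2}$ steps. We ask whether another cut does better.

We prove that every finite connected undirected graph has a sweep cut $S$, of stationary mass at most $1/2$, whose exit time $\tau_S$ from a stationary start in $S$ satisfies

$$\mathbb E\big[(1+s)^{-\tau_S}\big]\le \frac{2}{1+\sqrt{1+s/\lambda_2}}\qquad\text{for all } s>0.$$

In particular, $\Pr[\tau_S\le t]\le4\sqrt{\lambda_2t}$ for all $t$ at once. The displayed bound is asymptotically attained, for every fixed ratio $s/\lambda_2$, by one sequence of simple graphs of growing degree.

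With larger constants, a similar result bounds crossings in both directions. For the signal given by that cut, the size generalization range grows from order $\lambda_2^{-1/2}$ to order $\lambda_2^{-1}$. No such crossing bound holds for the sparsest cut, even on 3-regular graphs.

## Lay Summary

A community in a network is usually judged by how few links leave it. For a model that learns from random walks, it matters more how long a walk stays inside. We show that these two criteria can select different communities. We then give a rule that selects a single community with a guarantee for every walk length.

## 1 The partition-crossing problem

Sales, in work with Harvey and Liao [1, Chapter 11], studies size generalization through random walks on one large graph. Training graphs are induced by walks of length $N$, and test graphs by walks of length $M\gg N$. If the long walk stays within one class of the node signal, a prediction made from a short piece of it remains valid for the whole. The resulting error bound depends on the probability of crossing a partition.

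That work takes the sparsest cut as its model of a homophilic signal. The sparsest cut is the best cut for a walk of one step. We ask what the best guarantee is for a walk of $t$ steps, and whether one cut can achieve it for all $t$.

### 1.1 Graph preliminaries

Let $G=(V,E)$ be a finite connected undirected graph with at least two vertices. Positive edge weights and loops are allowed. Its random walk $X_0,X_1,\dots$ has transition matrix $P$ and stationary distribution $\pi$. Put $Q(x,y)=\pi(x)P(x,y)$. Norms and inner products are taken in $L^2(\pi)$, and

$$\mathcal E(f)=\langle f,(I-P)f\rangle=\sum_{\{x,y\}\in E}Q(x,y)\,(f(x)-f(y))^2 .$$

The eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_{\max}$ of $I-P$ are those of the normalized Laplacian. For a nonempty proper subset $S\subset V$ we use the following quantities.

- The **conductance** is $\phi(S)=Q(S,\bar S)/\pi(S)$. Its minimum over $\pi(S)\le1/2$ is $\phi(G)$, and a minimizer is a sparsest cut.
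- The **exit time** $\tau_S$ is the first $t$ with $X_t\notin S$, where $X_0$ is drawn from $\pi$ conditioned on $S$. Thus $\Pr[\tau_S=1]=\phi(S)$.
- The **exit transform** is $L_S(s)=\mathbb E[(1+s)^{-\tau_S}]$, for $s>0$.
- The **crossing probability** $\chi_S(t)$ is the probability that $X_0,\dots,X_t$ meets both $S$ and $\bar S$, where $X_0\sim\pi$.

With $q=1/(1+s)$ we have

$$L_S(s)=\sum_{t\ge0}(1-q)q^t\,\Pr[\tau_S\le t].\tag{1.1}$$

So $L_S(s)$ is the probability that $S$ is left by a walk whose length is geometric with mean $1/s$.

Call $f:V\to[0,\infty)$ **$\lambda$-admissible** if it vanishes somewhere, is not identically zero, and satisfies $\mathcal E(f)\le\lambda\|f\|^2$. Its **sweep sets** are the nonempty sets $\{f>\theta\}$ with $\theta\ge0$.

If $u$ is an eigenvector of $I-P$ with eigenvalue $\lambda>0$, then its positive part is $\lambda$-admissible. Indeed, comparing edge by edge,

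$$\mathcal E(u_+)\le\langle u_+,(I-P)u\rangle=\lambda\|u_+\|^2.$$

After replacing $u$ by $-u$ if necessary, all sweep sets of $u_+$ have mass at most $1/2$.

## 2 Towards a tighter theory of partition crosses

Cheeger's inequality [2] states that $\lambda_2/2\le\phi(G)\le\sqrt{2\lambda_2}$. Theorem 11.1 of [1] combines it with a first-moment count of crossing edges. In our normalization, that argument gives for a sparsest cut $S$

$$\chi_S(t)\le2t\,\pi(S)\phi(S)\le t\sqrt{2\lambda_2}.\tag{2.1}$$

Escape probabilities also arise in local clustering [3]. Oveis Gharan and Trevisan [4] show that a lazy walk remains in $S$ for $t$ steps with probability at least $(1-\phi(S)/2)^t$. O'Donnell and Witmer [5] obtain $e^{-t\phi(S)}$ in continuous time. Combined with Cheeger's inequality, these bounds again reach only $t\approx\lambda_2^{-1/2}$.

The closest earlier result is due to Hermon [6]. Resolving a conjecture of Aldous and Fill, he characterized $1/\lambda_2$, up to absolute constants, by stationary expected hitting times of large sets. The order $1/\lambda_2$ for the best *mean* exit time is therefore known. Related inequalities without a square-root loss use capacity in place of conductance [7, 8, 9]. A large mean, however, does not make an early exit unlikely.

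For a fixed $t$, Cheeger's inequality for $P^t$ controls the two endpoints of the walk; Kwok and Lau [10] study these powers. The maximal inequality for reversible chains [11], together with a random threshold, can control the intermediate steps up to a constant. In both approaches the set depends on $t$. We know of no earlier result that gives one set for all time scales, or the optimal bound on the exit transform.

Two of our tools are classical. The first is the use of test functions with prescribed level sets, as in Pólya and Szegő [12]. The second, Lemma 3.4, is a discrete form of a known criterion for the weighted Hardy inequality [13]. The main new step is Lemma 3.5. It shows that the *first* level set to meet this criterion obeys the optimal bound at every time scale.

## 3 Improvement on the escape bound

**Theorem 3.1.** *Every $\lambda$-admissible function has a sweep set $S$ such that*

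$$L_S(s)\le\frac{2}{1+\sqrt{1+s/\lambda}}\qquad\text{for all }s>0.\tag{3.1}$$

*The same set satisfies*

$$\mathbb E\tau_S\ge\frac1{4\lambda}\qquad\text{and}\qquad\Pr[\tau_S\le t]\le4\sqrt{\lambda t}\quad\text{for all integers }t\ge1.\tag{3.2}$$

*In particular, these bounds hold with $\lambda=\lambda_2$ for a set with $\pi(S)\le1/2$.*

We first express the exit transform as a minimum and bound it by a problem on a path. We then choose the cut and analyze the path problem.

### 3.1 A variational formula

**Lemma 3.2.** *For every nonempty proper $S\subset V$ and every $s>0$,*

$$\pi(S)L_S(s)=\min\Big\{\sum_{x\in S}\pi(x)v(x)^2+\frac{\mathcal E(v)}s\ :\ v=1\text{ on }\bar S\Big\}.$$

*The minimizer takes values in $[0,1]$.*

*Proof.* Let $v(x)$ be the expectation of $(1+s)^{-\tau}$, where $\tau$ is the first time that a walk from $x$ is outside $S$. Then $v=1$ on $\bar S$. Conditioning on the first step gives $(I-P)v=-sv$ on $S$. This is the first-order condition for the convex objective, so $v$ is the minimizer. Moreover,

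$$\mathcal E(v)=\langle v-1,(I-P)v\rangle=s\sum_{x\in S}\pi(x)v(x)(1-v(x)).$$

The minimum is therefore $\sum_{x\in S}\pi(x)v(x)=\pi(S)L_S(s)$. ∎

### 3.2 Reduction to a path

For $f:V\to\mathbb R$, let $\nu_f$ be the measure on $\mathbb R$ with density

$$J(\theta)=\sum_{x,y:\ f(x)>\theta\ge f(y)}Q(x,y)\,(f(x)-f(y)).$$

**Lemma 3.3.** *We have $\nu_f(\mathbb R)=\mathcal E(f)$. For every Lipschitz $g:\mathbb R\to\mathbb R$, we have $\mathcal E(g\circ f)\le\int (g')^2\,d\nu_f$.*

*Proof.* If $f(x)>f(y)$, the Cauchy–Schwarz inequality gives

$$\big(g(f(x))-g(f(y))\big)^2\le(f(x)-f(y))\int_{f(y)}^{f(x)}g'(\theta)^2\,d\theta,$$

with equality when $g$ is the identity. Multiply by $Q(x,y)$ and sum over the edges. ∎

Now let $f$ be $\lambda$-admissible, with distinct values $a_1>\dots>a_n>a_{n+1}=0$. For $1\le k\le n$ define

$$S_k=\{f\ge a_k\},\qquad p_k=\pi(f=a_k),\qquad m_k=\pi(S_k).$$

On $[a_{k+1},a_k)$ the density $J$ is a constant $J_k$, which is positive because $G$ is connected. Set $r_k=(a_k-a_{k+1})/J_k$.

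Suppose that $v$ takes the value $v_k$ on $\{f=a_k\}$ for each $k$. Lemma 3.3, with a piecewise linear $g$, gives

$$\mathcal E(v)\le\sum_{k=1}^n\frac{(v_k-v_{k+1})^2}{r_k},\qquad\text{with equality for }v=f.\tag{3.3}$$

Fix $s>0$. Put $Y_0=0$ and

$$Y_k=\min\Big\{\sum_{j\le k}\Big(p_jv_j^2+\frac{(v_j-v_{j+1})^2}{s\,r_j}\Big)\ :\ v_{k+1}=1\Big\}.$$

Extending the minimizer by $v_j=1$ for $j>k$, Lemma 3.2 and (3.3) show that

$$L_{S_k}(s)\le Y_k/m_k.\tag{3.4}$$

The choice $v\equiv1$ shows that $Y_k\le m_k$.

For a given $v_k$, the terms with $j<k$ have minimum $Y_{k-1}v_k^2$, by homogeneity. So $Y_k$ is the minimum over $z$ of $(Y_{k-1}+p_k)z^2+(1-z)^2/(sr_k)$, which gives

$$\frac1{Y_k}=\frac1{Y_{k-1}+p_k}+s\,r_k.\tag{3.5}$$

### 3.3 Selecting the cut

Define

$$T=\frac1{4\lambda},\qquad W_0=0,\qquad W_k=\sum_{j\le k}r_jm_j^2 .$$

**Lemma 3.4.** *Some $k\in\{1,\dots,n\}$ satisfies $W_k\ge Tm_k$.*

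*Proof.* Suppose not. Summation by parts gives

$$\sum_kr_km_k^2a_k^2=\sum_kW_k(a_k^2-a_{k+1}^2)<T\sum_km_k(a_k^2-a_{k+1}^2)=T\|f\|^2 .$$

By Cauchy–Schwarz and the equality case of (3.3),

$$\|f\|^2\le2\sum_km_ka_k(a_k-a_{k+1})\le2\Big(\sum_kr_km_k^2a_k^2\Big)^{1/2}\mathcal E(f)^{1/2}<2\sqrt{T\lambda}\,\|f\|^2=\|f\|^2 .$$

This is a contradiction. ∎

Let $k^*\ge1$ be the **smallest** such index, and take $S=S_{k^*}$. This choice does not depend on $s$. Since $J_k=\sum_{x\in S_k}\pi(x)\,((I-P)f)(x)$, the set can be found from $f$ in $O(|E|+|V|\log|V|)$ arithmetic operations.

### 3.4 Comparison at every time scale

Let $\beta=\frac12\big(1+\sqrt{1+s/\lambda}\big)$. Then $\beta>1$ and $\beta^2-\beta=sT$. Define the increasing affine function

$$\ell(z)=1-(\beta-1)^2+sz .$$

It satisfies $\ell(0)\le1$ and $\ell(T)=\beta$.

**Lemma 3.5.** *For $1\le k\le k^*$ we have $m_k/Y_k\ge\ell(W_k/m_k)$.*

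*Proof.* We use induction on $k$. Put $w'=W_{k-1}/m_k$. By (3.5) and the definition of $W_k$,

$$\frac{m_k}{Y_k}=\frac{m_k}{Y_{k-1}+p_k}+sr_km_k,\qquad \ell\Big(\frac{W_k}{m_k}\Big)=\ell(w')+sr_km_k .$$

It therefore suffices to prove that

$$\frac{m_k}{Y_{k-1}+p_k}\ge\ell(w').\tag{3.6}$$

The left side is at least $1$, so (3.6) holds whenever $\ell(w')\le1$. This covers $k=1$.

Suppose now that $k\ge2$ and $\ell(w')>1$. Put $w=W_{k-1}/m_{k-1}$. Since $k-1<k^*$, we have $0<w'<w<T$. Hence $1<\ell<\beta$ on $[w',w]$.

On this interval the function $H(z)=(1-1/\ell(z))/z$ is increasing, because

$$z^2\ell(z)^2H'(z)=sz-\ell(z)(\ell(z)-1)=(\beta-1)^2-(\ell(z)-1)^2>0 .$$

The induction hypothesis gives $Y_{k-1}\le m_{k-1}/\ell(w)$. Therefore

$$1-\frac{Y_{k-1}+p_k}{m_k}=\frac{m_{k-1}-Y_{k-1}}{m_k}\ge\frac{m_{k-1}}{m_k}\Big(1-\frac1{\ell(w)}\Big)=w'H(w)\ge w'H(w')=1-\frac1{\ell(w')} .$$

This is (3.6). ∎

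*Proof of Theorem 3.1.* Since $W_{k^*}/m_{k^*}\ge T$, Lemma 3.5 gives $m_{k^*}/Y_{k^*}\ge\beta$. By (3.4) we get $L_S(s)\le1/\beta$, which is (3.1).

For the mean, note that

$$\frac{1-L_S(s)}s\ge\frac{1-1/\beta}{s}=\frac T{\beta^2}.$$

As $s\to0$, the left side tends to $\mathbb E\tau_S$ and the right side tends to $T$.

For the tail, a stationary walk satisfies

$$\pi(S)\Pr[\tau_S=j]=\Pr[X_0,\dots,X_{j-1}\in S,\ X_j\notin S].$$

By stationarity, this is nonincreasing in $j\ge1$. Take $s=1/t$. Chebyshev's sum inequality for two nonincreasing sequences gives

$$L_S(s)\ge\Pr[\tau_S\le t]\cdot\frac1t\sum_{j=1}^t(1+s)^{-j}=\Pr[\tau_S\le t]\,\big(1-(1+1/t)^{-t}\big)\ge\tfrac12\Pr[\tau_S\le t].$$

Finally, (3.1) gives $L_S(1/t)\le2\sqrt{\lambda t}$. ∎

### 3.5 Heterophily and many classes

Section 11.4 of [1] raises the case of signals that flip along edges. Theorem 3.1 applies to these too, and extends Trevisan's dual Cheeger inequality [14], up to its constant, to all walk lengths.

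**Corollary 3.6.** *If $G$ is not bipartite, there are disjoint sets $A,B$, not both empty, with the following property. For every $t\ge1$, a walk started from $\pi$ conditioned on $A\cup B$ alternates between $A$ and $B$ for $t$ steps with probability at least $1-4\sqrt{(2-\lambda_{\max})t}$.*

*Proof.* Consider the double cover on $V\times\{\pm1\}$, whose walk moves from $(x,\sigma)$ to $(y,-\sigma)$ with probability $P(x,y)$. It is connected because $G$ is not bipartite.

If $u$ is an eigenvector for $\lambda_{\max}$, then $(x,\sigma)\mapsto\sigma u(x)$ is an eigenvector of the cover with eigenvalue $2-\lambda_{\max}>0$. Apply Theorem 3.1 to its positive part. Remaining in the sweep set $\{\sigma u(x)>\theta\}$ means alternating between $A=\{u>\theta\}$ and $B=\{u<-\theta\}$. ∎

The higher-order Cheeger inequality [15, 16] states that, for $2\le k\le|V|/2$, every weighted graph has $k$ disjoint nonempty sets of conductance at most $C_0\sqrt{\lambda_{2k}\log k}$, where $C_0$ is absolute. It extends in the same way.

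**Corollary 3.7.** *For $2\le k\le|V|/2$ there are $k$ disjoint nonempty sets $S$, each satisfying $\Pr[\tau_S\le t]\le C\sqrt{t\,\lambda_{2k}\log k}$ for all $t\ge1$. The constant $C$ is absolute.*

*Proof.* Choose $z$ with $C_0\sqrt{2z\lambda_{2k}\log k}=1/8$. The weighted graph with transition matrix $e^{-2z(I-P)}$ has $2k$-th Laplacian eigenvalue at most $2z\lambda_{2k}$. It therefore has disjoint nonempty sets $A_1,\dots,A_k$ of conductance at most $1/8$.

Put $g_i=e^{-z(I-P)}1_{A_i}$ and $f_i=(g_i-\frac12)_+$. The $f_i$ have disjoint supports, because $g_i\ge0$ and $\sum_ig_i\le1$.

The conductance bound gives $\frac78\pi(A_i)\le\|g_i\|^2\le\pi(A_i)$. Hence

$$\langle g_i,f_i\rangle\ge\|g_i\|^2-\tfrac12\pi(A_i)\ge\tfrac38\pi(A_i),$$

and Cauchy–Schwarz gives $\|f_i\|^2\ge\frac9{64}\pi(A_i)$. Also,

$$\mathcal E(f_i)\le\mathcal E(g_i)\le\pi(A_i)\sup_{x\ge0}xe^{-2zx}=\frac{\pi(A_i)}{2ez}.$$

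Each $f_i$ is thus $(2/z)$-admissible, and Theorem 3.1 applies. ∎

## 4 Tightness of the bounds

The time scale $1/\lambda_2$ cannot be exceeded on any graph. Suppose that $\pi(S)\le1/2$ and that $g$ vanishes outside $S$. Then $\mathcal E(g)\ge\lambda_2\operatorname{Var}(g)\ge\frac12\lambda_2\|g\|^2$. By the Perron–Frobenius theorem, $P$ restricted to $S$ has spectral radius at most $1-\lambda_2/2$. Hence

$$\Pr[\tau_S>t]\le(1-\lambda_2/2)^t\qquad\text{and}\qquad\mathbb E\tau_S\le2/\lambda_2 .$$

### 4.1 The exit transform bound is optimal

The bound (3.1) cannot be improved as a function of $s/\lambda_2$, even if $S$ may be any set of mass at most $1/2$ and may depend on $s$.

**Theorem 4.1.** *There is a sequence of simple unweighted graphs with $\lambda_2\to0$ such that, for every fixed $c>0$,*

$$\min_{0<\pi(S)\le1/2}L_S(c\lambda_2)\longrightarrow\frac2{1+\sqrt{1+c}} .$$

*In fact, this holds for every sequence with $\lambda_2\to0$ and $\phi(G)=(1-o(1))\sqrt{2\lambda_2}$.*

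*Proof.* We prove the second statement first. Theorem 3.1 gives the upper bound.

For the lower bound, let $s=c\lambda_2$, take any $S$ with $0<\pi(S)\le1/2$, and let $v$ be the minimizer in Lemma 3.2. Put

$$A=\frac1{\pi(S)}\sum_{x\in S}\pi(x)v(x)^2,\qquad B=\frac{\mathcal E(v)}{s\,\pi(S)},$$

so that $A+B=L_S(s)\le1$.

For $\eta\in(0,1)$, the function $F=((1-\eta)^2-v^2)_+$ vanishes outside $S$. Integrating the conductance bound over its level sets gives

$$\sum_{\{x,y\}\in E}Q(x,y)|F(x)-F(y)|\ge\phi(G)\sum_x\pi(x)F(x)\ge\phi(G)\,\pi(S)\big((1-\eta)^2-A\big).$$

We bound the left side in two parts.

- On an edge inside $S$, we have $|F(x)-F(y)|\le|v(x)-v(y)|\,(v(x)+v(y))$. By Cauchy–Schwarz, these edges contribute at most $\sqrt{\mathcal E(v)\cdot2A\pi(S)}=\pi(S)\sqrt{2sAB}$.
- An edge leaving $S$ contributes only if $v$ changes by at least $\eta$ along it, and then contributes at most $Q(x,y)$. These edges contribute at most $\mathcal E(v)/\eta^2\le s\pi(S)/\eta^2$.

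Divide by $\phi(G)\pi(S)$ and take $\eta=\lambda_2^{1/8}$. Uniformly in $S$, we obtain

$$1-o(1)\le A+\sqrt{cAB}.$$

The right side is a quadratic form in $(\sqrt A,\sqrt B)$ whose largest eigenvalue is $\frac12(1+\sqrt{1+c})$. It is therefore at most $\frac12(1+\sqrt{1+c})\,L_S(s)$, which proves the lower bound.

It remains to construct such a sequence. Fix an integer $b\ge4$, and put

$$\rho=\frac b{b+1},\qquad\kappa=\frac{1-\rho^2}{1+\rho^2}\le\frac14 .$$

Take layers $V_0,\dots,V_n$ with $|V_i|=b^i(b+1)^{n-i}$, and join consecutive layers completely. Make $V_0$ part of a clique of very large size $D$, whose other vertices are new.

*Conductance.* Orient the edges between layers towards $V_0$. At every vertex outside the clique, out-degree minus in-degree is at least $\kappa$ times the degree. So a set $U$ avoiding the clique has at least $\kappa\operatorname{vol}(U)$ boundary edges, where $\operatorname{vol}$ is the sum of degrees.

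Let $\pi(S)\le1/2$, and let $S_0$ be the part of $S$ in the clique. For large $D$ we have $|S_0|\le2D/3$. The number of boundary edges of $S$ is then at least

$$\kappa\operatorname{vol}(S\setminus S_0)+|S_0|\,(D/3-|V_1|)\ge\kappa\operatorname{vol}(S).$$

Hence $\phi(G)\ge\kappa$.

*Eigenvalue.* Let $f=1/|V_i|$ on $V_i$ for $i\ge1$, and let $f=0$ on the clique. For $2\le i\le n$, the edges between $V_{i-1}$ and $V_i$ contribute $(1-\rho)^2/\rho$ to the sum of squared differences. For $1\le i<n$, the layer $V_i$ contributes $(1+\rho^2)/\rho$ to $\sum_x\deg(x)f(x)^2$. The remaining term in each sum is $1/\rho$. Thus

$$\frac{\mathcal E(f)}{\|f\|^2}\to\frac{(1-\rho)^2}{1+\rho^2}\qquad\text{as }n\to\infty .$$

Also, $\operatorname{Var}(f)/\|f\|^2\to1$ as $D\to\infty$. Let $b\to\infty$, choosing first $n$ and then $D$ large for each $b$. This gives $\lambda_2\le(1+o(1))\kappa^2/2\to0$. With Cheeger's inequality, it follows that $\phi(G)=(1-o(1))\sqrt{2\lambda_2}$. ∎

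Theorem 4.1 also limits the constant in the tail bound. Suppose that $\Pr[\tau_S\le t]\le C\sqrt{\lambda_2t}$ for all $t$. Then (1.1) gives $L_S(c\lambda_2)\le(1+o(1))\,C\,\Gamma(3/2)/\sqrt c$. Applying Theorem 4.1 and letting $c\to\infty$ shows that any universal $C$ is at least $2/\Gamma(3/2)\approx2.257$.

### 4.2 The sparsest cut can be crossed early

For the cut used in [1], the order of (2.1) is correct.

**Proposition 4.2.** *There are connected simple 3-regular graphs with $\lambda_2\to0$ whose unique sparsest cut $S$ has $\chi_S(t)\ge3/4$ for some $t=O(\lambda_2^{-1/2})$.*

*Proof.* Take two copies of a bridgeless cubic graph on $n$ vertices with spectral gap bounded below. Random cubic graphs have both properties with high probability. Subdivide one edge in each copy and join the two new vertices.

Subdivide another edge of the second copy. To the new vertex attach a chain of $\lfloor n/8\rfloor$ copies of $K_4$ minus an edge, linked by bridges at their degree-two vertices. End the chain with a $K_4$ that has one edge subdivided. The resulting graph is cubic and has $(5/2+o(1))n$ vertices.

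Consider sets containing at most half of the vertices.

- A set with at least two boundary edges has conductance at least $(8/5-o(1))/(3n)$.
- A set cut off by a bridge of the chain has conductance at least $(2-o(1))/(3n)$.
- The only other set is the first copy, which has conductance $1/(3(n+1))$.

So the first copy is the unique sparsest cut. Using distance along the chain as a test function gives $\lambda_2=O(n^{-2})$.

The spectral gap of the original cubic graph implies that any two vertices of the two copies are at effective resistance $O(1)$. By the commute-time identity [17], a walk from any such vertex crosses the cut in expected time $O(n)=O(\lambda_2^{-1/2})$. These vertices have stationary mass $4/5-o(1)$, and Markov's inequality finishes the proof. ∎

## 5 Probability bounds for partition crosses

Theorem 3.1 concerns walks that start in $S$. For size generalization we must also control walks that enter $S$.

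**Theorem 5.1.** *Every $\lambda$-admissible function has a sweep set $S$ such that*

$$\chi_S(t)\le120\,\pi(S)\max\{\sqrt{\lambda t},\ \lambda t\}\qquad\text{for all }t\ge1 .$$

*In particular, this holds with $\lambda=\lambda_2$ for a set with $\pi(S)\le1/2$.*

The proof uses the following lemma. Write $\mu_f$ for the law of $f(X_0)$ when $X_0\sim\pi$.

**Lemma 5.2.** *Let $f:V\to\mathbb R$, $\theta\in\mathbb R$, $h>0$ and $I=(\theta-h,\theta+h)$. Then*

$$\chi_{\{f>\theta\}}(t)\le\mu_f(I)+t\,\nu_f(I)/h^2 .$$

*Here $\chi$ is zero if one side of the partition is empty.*

*Proof.* For disjoint sets $A,B$, let $\operatorname{cap}(A,B)$ be the probability that a stationary walk starts in $A$ and reaches $B$ before returning to $A$. By Dirichlet's principle [17], it is at most $\mathcal E(g)$ for every $g$ equal to $1$ on $A$ and $0$ on $B$.

A stationary walk starts in $A$ and reaches $B$ within $t$ steps with probability at most $t\operatorname{cap}(A,B)$. To see this, sum over the time of the last visit to $A$ before the first visit to $B$.

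Suppose that the walk crosses the partition and $f(X_0)\notin I$. Then it travels from $\{f\ge\theta+h\}$ to $\{f\le\theta\}$, or from $\{f\le\theta-h\}$ to $\{f\ge\theta\}$. Apply Lemma 3.3 to a linear ramp on each half of $I$. The two capacities sum to at most $\nu_f(I)/h^2$. ∎

We also use the Hardy–Littlewood maximal inequality. For a finite measure $\sigma$ on $\mathbb R$ and $K>0$,

$$\operatorname{Leb}\{\theta:\ \sigma((\theta-h,\theta+h))>Kh\text{ for some }h>0\}\le4\sigma(\mathbb R)/K .\tag{5.1}$$

The constant follows by covering any compact subset with such intervals, so that each point lies in at most two of them.

*Proof of Theorem 5.1.* For $a>0$, let $\sigma_a$ be the restriction of $\mu_f+\nu_f/(3\lambda a^2)$ to $(a,4a)$. By Fubini's theorem,

$$\int_0^\infty\sigma_a(\mathbb R)\,2a\,da=\frac{15}{16}\|f\|^2+\frac{2\ln4}{3\lambda}\mathcal E(f)<\frac{17}9\|f\|^2=17\int_0^\infty\pi(f>3a)\,2a\,da .$$

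Choose $a$ with $\sigma_a(\mathbb R)<17\,\pi(f>3a)$, and apply (5.1) with $K=68\,\pi(f>3a)/a$. The exceptional set has length less than $a$, so some $\theta\in[2a,3a]$ lies outside it. Put $S=\{f>\theta\}$. Then $\pi(S)\ge\pi(f>3a)>0$.

If $3\lambda t\le1$, take $h=a\sqrt{3\lambda t}$. Then $I\subset(a,4a)$, and Lemma 5.2 gives

$$\chi_S(t)\le\sigma_a(I)\le Kh\le68\sqrt3\,\pi(S)\sqrt{\lambda t}.$$

If $3\lambda t>1$, take $h=a$. This gives $\chi_S(t)\le3\lambda t\,\sigma_a(\mathbb R)\le51\,\pi(S)\lambda t$. ∎

### 5.1 More general signals

The next two results concern signals that are given in advance. The first covers labels obtained by thresholding a smooth score.

**Proposition 5.3.** *Let $f:V\to\mathbb R$ be nonconstant and let $\eta>0$. For all $\theta$ outside a set of Lebesgue measure at most $\eta$,*

$$\chi_{\{f>\theta\}}(t)\le\frac8\eta\sqrt{t\,\mathcal E(f)}\qquad\text{for all }t\ge1 .$$

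*Proof.* The measure $\sigma=\mu_f+\nu_f/\mathcal E(f)$ has mass $2$. Apply (5.1) with $K=8/\eta$, and then Lemma 5.2 with $h=\sqrt{t\,\mathcal E(f)}$. ∎

The second result converts agreement at the two ends of a walk into agreement along the whole walk, after a small change of labels. Smoothing and thresholding were used to obtain small boundaries, which corresponds to $t=1$, by Neeman [18]; see also [10].

**Theorem 5.4.** *Let $y$ be a node labelling with any number of classes. Suppose that the two ends of a stationary walk, of geometric length with mean $1/s$ as in (1.1), have different labels with probability $\varepsilon$.*

*Then there is a labelling $y'$, using at most one additional label, such that $\pi(y'\ne y)\le3\varepsilon$ and, for a stationary walk and all $t\ge1$,*

$$\Pr[y'\text{ is not constant on }X_0,\dots,X_t]\le150\,\varepsilon\max\{\sqrt{st},\ st\}.$$

*Proof.* If $\varepsilon=0$ then $y$ is constant, so assume $\varepsilon>0$. Let $1_i$ be the indicator of class $i$. Let $g_i(x)$ be the probability that the geometric-length walk from $x$ ends in class $i$. Then $\sum_ig_i=1$ and $(I-P)g_i=s(1_i-g_i)$. It follows that

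$$\varepsilon=\sum_i\langle1_i,1_i-g_i\rangle=\sum_i\Big(\|1_i-g_i\|^2+\frac{\mathcal E(g_i)}s\Big).$$

Let $\sigma$ be the restriction of $\sum_i(\mu_{g_i}+36\,\nu_{g_i}/s)$ to $(1/3,5/6)$. Wherever $g_i$ lies in this interval we have $|1_i-g_i|\ge1/6$. Hence $\sigma(\mathbb R)\le36\varepsilon$.

With $K=900\varepsilon$, the exceptional set in (5.1) has length at most $0.16<1/6$. Choose $\theta\in[1/2,2/3]$ outside it. Set $y'(x)=i$ if $g_i(x)>\theta$, which holds for at most one $i$. Give all remaining vertices the additional label.

If $y'(x)\ne y(x)$, then $1-g_{y(x)}(x)\ge1/3$. This quantity has mean $\varepsilon$ under $\pi$, so $\pi(y'\ne y)\le3\varepsilon$.

If $y'$ changes along a walk, then the walk crosses the boundary of some set $\{g_i>\theta\}$. Sum Lemma 5.2 over $i$. For $st\le1$, the choice $h=\sqrt{st}/6$ gives the bound $Kh=150\varepsilon\sqrt{st}$. For $st>1$, the choice $h=1/6$ gives the bound $st\,\sigma(\mathbb R)\le36\varepsilon st$. ∎

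### 5.2 Overall prediction error

Let $G_t$ be the subgraph induced by the first $t$ steps of a stationary walk. Label each such subgraph by the mode of its node labels.

**Corollary 5.5.** *Let the node signal be $1_S$, let $N\le M$, and let $\delta\in(0,1)$. Suppose that a classifier has error $\varepsilon_N$ on $G_N$. Predict the label of $G_M$ by applying the classifier to the subgraph induced by the first $N$ steps. The error is at most $\varepsilon_N+\delta$ in each of the following cases:*

1. *$S$ is the set of Theorem 5.1 for $\lambda=\lambda_2$, and $M\le(\delta/120)^2/\lambda_2$.*
2. *$S=\{f>\theta\}$ for a non-exceptional threshold of Proposition 5.3, and $M\le(\eta\delta/8)^2/\mathcal E(f)$.*

*Proof.* Unless the walk crosses the partition, $G_N$ and $G_M$ have the same label. The error is therefore at most $\varepsilon_N+\chi_S(M)$. In both cases $\chi_S(M)\le\delta$. ∎

The bound (2.1) allows $M$ of order $\delta/\sqrt{\lambda_2}$. Up to a constant, the range in the first case is the square of this.

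## 6 Discussion

Every finite connected undirected graph has a cut that a stationary walk, started inside it, leaves within $t$ steps with probability at most $4\sqrt{\lambda_2t}$. Minimizing conductance can miss that cut and lose a square root in the holding time. Several limits and open points remain.

- **The constants.** The bound on the exit transform and the constant $1/4$ for the mean are optimal. The best constant in the tail bound lies between $2/\Gamma(3/2)$ and $4$, and we have not determined it. At $t=1$ our bound is weaker than Cheeger's by a constant factor. The constants in Section 5 are not optimized.
- **The signals.** The sets in Theorems 3.1 and 5.1 may differ from each other and need not be balanced. The results do not apply to every ground-truth signal, as Proposition 4.2 shows.
- **The sampling.** The proofs use reversibility and a stationary start. Corollary 5.5 also assumes access to the first $N$ steps of the test walk, so that the classifier sees exactly its training distribution.
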